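# Pathwise Gradients of Every Order for Discrete Variables Behind an Incoherent Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathwise estimator multiplies the derivative of a loss at one sample by a weight. For discrete variables, no weight is unbiased for every smooth loss. The Fini estimators of He and Wu are unbiased up to polynomial degree $D$, but they stop at $D=2$ for Bernoulli variables, and for Poisson variables their variance diverges with $D$. We show that both limits disappear behind a sufficiently narrow linear layer, and we determine exactly how narrow.

We consider $d\to\infty$ independent, light-tailed integer variables with finitely many distinct parameter values, followed by an incoherent (for example Gaussian) matrix with about $\delta d$ rows. Let $\delta_c$ be the ratio above which message passing recovers the variables from this layer. For $\delta\le\delta_c$, exactly unbiased hard-sample weights of every fixed order share one asymptotic bound on their mean second moment, and we compute the optimal bound. For $\delta>\delta_c$, the least second moment diverges with the order. The same threshold decides whether weights of bounded second moment can be asymptotically unbiased for all smooth networks of bounded depth, proportional width, bounded spectral norms and delocalized backward signals.

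## 1 Introduction

Continuous latent variables are easy to train because one sample and one backward pass give an unbiased gradient of low variance. Discrete variables have no such estimator in general. A loss can take different values at neighboring integers while its derivative vanishes at all of them, and no reweighting of that derivative detects the difference.

He and Wu (2026) respond by requiring unbiasedness only on polynomials of degree at most $D$, and selecting the weight of least norm. They point out two limitations: order $D$ needs $D$ support points, and raising the order raises the second moment. Their relaxation therefore cannot be tightened into an exact estimator. Are there models in which the order can go to infinity at bounded cost, so that discrete variables behave like reparameterizable ones?

We answer this question for losses $f(z)=g(Az)$, where $A$ is incoherent and has fewer rows than columns. A loss can exploit discreteness only if it can recover the integers from $AZ$. Below the threshold, low-degree polynomials cannot do so. To them, each $Z_i$ looks as if it had been blurred by Gaussian noise, and the blurred variable has an ordinary pathwise gradient.

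**Contributions.** All results hold as $d\to\infty$ under Assumptions 1 and 2.

- **A sharp threshold for exactness of all orders.** The least mean second moment stays bounded in $D$ if and only if $\delta\le\delta_c$. Its limit is a one-dimensional integral (Theorem 4.1).
- **Asymptotic unbiasedness for networks.** The same threshold governs the smooth deep networks defined in §4, whose parameters may depend arbitrarily on $A$ (Theorem 4.2).
- **An explicit estimator.** For $\delta\le\delta_c$, a dimension-independent number of message-passing steps reaches any prescribed accuracy. The loss is differentiated once, at the hard sample (Corollary 4.3).

## 2 Background

### 2.1 Discrete laws and pathwise weights

Let $Z_j\sim p_{\theta_j}$, $j\le d$, be independent and integer valued. Write $\ell_\theta=\partial_\theta\log p_\theta$ for the score, and $J_\theta(x)=\mathbb E[\ell_\theta(Z)\mathbf 1\{Z>x\}]$ for the *flux*.

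**Assumption 1.** The $\theta_j$ lie in a fixed finite set $\Theta$, with limiting frequencies $\pi_\theta>0$. Each $p_\theta$ has a finite exponential moment and a nonzero square-integrable score. The identity $\partial_\theta\mathbb E\phi=\mathbb E[\ell_\theta\phi]$ holds for $\phi$ of polynomial growth, and $\sum_zJ_\theta(z)^2/p_\theta(z)<\infty$, with $0/0=0$.

This covers Poisson, Binomial and Negative-Binomial laws. In log-rate or logit coordinates, their ratios $J(z)/p(z)$ are $\lambda$, $p(n-z)$ and $p(r+z)$.

By Fubini's theorem,
$$\partial_{\theta_i}\mathbb Ef(Z)=\Lambda_i(\partial_if),\qquad \Lambda_i(u):=\int\mathbb E\,u(x,Z_{-i})\,J_{\theta_i}(x)\,dx.\tag{1}$$
The true gradient thus depends on derivatives *between* lattice points.

Let $A\in\mathbb R^{m\times d}$ have full row rank, with row space $R$ and orthogonal projection $P$ onto $R$. Put
$$\mathcal F_D=\{z\mapsto g(Az):g\text{ is a polynomial of degree}\le D\}.$$
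A weight $w_i(Z)$ is *order-$D$ exact* if $\mathbb E[w_i\,\partial_if(Z)]=\partial_{\theta_i}\mathbb Ef(Z)$ for all $f\in\mathcal F_D$. When column $i$ of $A$ is nonzero, $\partial_i\mathcal F_D=\mathcal F_{D-1}$, so exactness means
$$\mathbb E[w_iu]=\Lambda_i(u)\qquad\text{for all }u\in\mathcal F_{D-1}.\tag{2}$$
We study the least-norm cost
$$\mathcal C_D=\frac1d\sum_i\min\{\mathbb Ew_i^2:w_i\text{ is order-}D\text{ exact}\}.$$

### 2.2 Gaussian smoothing

For a scalar $Z\sim p_\theta$, let $H=Z+N/\sqrt s$ with $N$ an independent standard normal. Let $\varphi_s$ be the density of $N/\sqrt s$. The implicit reparameterization weight of $H$, and its mean second moment, are
$$w_s=\frac{J_\theta*\varphi_s}{p_\theta*\varphi_s},\qquad \mathcal W(s)=\sum_\theta\pi_\theta\int\frac{(J_\theta*\varphi_s)^2}{p_\theta*\varphi_s}.$$
Let $w_{n,s}$ be the $L^2$ projection of $w_s$ onto polynomials of degree at most $n$. This is the order-$(n+1)$ Fini weight of $H$. We usually suppress $\theta$ in scalar quantities.

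With $\mathrm{mmse}_\theta(s)=\mathbb E(Z-\mathbb E[Z|H])^2$, define
$$\kappa(s)=s\sum_\theta\pi_\theta\,\mathrm{mmse}_\theta(s),\qquad\boxed{\delta_c=\max_{s>0}\kappa(s)},\qquad s_*=\inf\{s:\kappa(s)\ge\delta\}.$$
The function $\kappa$ is continuous, positive and tends to $0$ as $s\to0$. Linear estimation shows $\kappa<1$, and rounding $H$ shows $\kappa(s)\to0$ as $s\to\infty$. Hence $0<\delta_c<1$, and $s_*<\infty$ exactly when $\delta\le\delta_c$.

### 2.3 Incoherent bottlenecks

Fix $\delta\in(0,1)$. For $v:\Theta\to(0,\infty)$, let $\mathsf s(v)$ be the solution $s$ of
$$\sum_\theta\pi_\theta\frac{sv_\theta}{1+sv_\theta}=\delta.$$
Set $V=\mathrm{diag}(v_{\theta_j})$ and $Q_V=A^\top(AVA^\top)^{-1}A$.

**Assumption 2.** For every fixed $v$, the largest absolute entry of $Q_V-(V+I/\mathsf s(v))^{-1}$ tends to zero.

Taking $v\equiv1$ gives $\max_{ij}|P_{ij}-\delta\mathbf 1_{i=j}|\to0$, so $m/d\to\delta$. If the variables are identically distributed, this is the whole assumption. The matrices may be deterministic. Matrices with i.i.d. centered Gaussian entries and $m/d\to\delta$ satisfy the assumption almost surely (Lemma A.3).

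## 3 Fini After Decoding

The construction tries to recover $Z$ from $AZ$, and then applies a continuous Fini weight to the imperfect result.

Fix a degree $r\ge1$. Let $\eta_{r,s}$ minimize $\mathbb E(Z-\eta(H))^2$ over polynomials of degree at most $r$ with $\mathbb E\eta'(H)=0$, and call the minimum $v_r(s)$. At $s=0$, set $\eta=\mathbb EZ$ and $v_r=\operatorname{Var}Z$. Starting from $s_0=0$ and $h^0=0$, iterate
$$s_{k+1}=\mathsf s(v_r(s_k)),\qquad h^{k+1}=\eta_k(h^k)+\Big(V_k+\frac I{s_{k+1}}\Big)Q_{V_k}\big(z-\eta_k(h^k)\big).\tag{3}$$
Here $\eta_k=\eta_{r,s_k}$ acts coordinatewise, and $V_k$ corresponds to $v_r(s_k)$. This is orthogonal approximate message passing with polynomial denoisers.

For the analysis we add a deterministic safeguard: for $k\ge1$, replace $h_j^k$ by zero if $\mathbb E(h_j^k(Z)-Z_j)^2>2/s_k$. Every $h_j^k$ is a polynomial in $Az$. Our weight is
$$\boxed{w_i=w_{D-1,s_k}\big(h_i^k(Z)\big),\qquad k=r=D.}\tag{4}$$
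A correction of vanishing mean square makes it exactly order-$D$ unbiased.

**Why the weight uses all coordinates.** A weight depending only on $Z_i$ sees only $x\mapsto\mathbb Ef(x,Z_{-i})$. This ranges over all polynomials of degree at most $D$, so such a weight gains nothing from the bottleneck.

**Bernoulli example.** The cubic $3x^2-2x^3$ rules out coordinatewise weights of order three, whereas (4) reaches every order. For fair bits, $\delta_c\approx0.48$. At that ratio, $\mathcal W(s_*)$ is about $1.2$ times the squared mean weight, which is the cost of order one. These approximate values are not used in the proofs.

**Poisson example.** Use the log-rate and put $u=e^t-1$. Coordinatewise exactness says
$$\mathbb E[we^{tZ}]/\mathbb Ee^{tZ}=\lambda u/\log(1+u)+O(u^D).$$
The $k$th orthonormal Charlier polynomial contributes $(\sqrt\lambda u)^k/\sqrt{k!}$ to the left side. Writing $u/\log(1+u)=\sum g_ku^k$, the Fini second moment is therefore $\lambda^2\sum_{k<D}g_k^2k!\lambda^{-k}$. This diverges for every $\lambda$, because $\sum g_ku^k$ has finite radius of convergence. For $\delta\le\delta_c$, the limiting cost of (4) stays bounded.

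## 4 Theory

Assumptions 1 and 2 are in force, and all proofs are in the appendix. We first solve the least-norm problem in the limit of high order.

**Theorem 4.1 (all orders).** For each fixed $D$, order-$D$ exact weights exist for all large $d$.

1. If $\delta\le\delta_c$, then $\limsup_d\mathcal C_D\le\mathcal W(s_*)<\infty$ for every $D$, and
$$\lim_{D\to\infty}\liminf_{d\to\infty}\mathcal C_D=\mathcal W(s_*).$$
2. If $\delta>\delta_c$, then $\lim_D\liminf_d\mathcal C_D=\infty$. This remains true for vector-weight estimators $\mathbf w_i\cdot\nabla f(Z)$, with cost $\mathbb E|\mathbf w_i|^2$.

The transition is discontinuous: the cost is finite at $\delta_c$ and infinite just above it.

Bounded cost lets us pass beyond polynomials. Let $\mathcal N(L,B)$ consist of the losses
$$a^0=Pz,\qquad y^l=\sum_{l'<l}W^{l,l'}a^{l'},\qquad a_j^l=\sigma_j^l(y_j^l),\qquad f=\frac1{\sqrt d}\sum_ja_j^L$$
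that satisfy three conditions:

- Widths are at most $Bd$, and $\|W^{l,l'}\|_{\rm op}\le B$.
- The first three derivatives of every $\sigma_j^l$ are bounded by $B$. These functions include biases and per-output losses.
- The backward signals $b^l=\sqrt d\,\partial f/\partial a^l$ are delocalized: $\frac1d\sum_j\mathbb E\,b_j^l(Z)^4\le B$ for $1\le l\le L$.

Such losses have $|\nabla f|=O(1)$, so partial derivatives have natural scale $d^{-1/2}$. We measure the average error on that scale:
$$\mathrm{Bias}_w(f)=\frac1{\sqrt d}\sum_i\big|\mathbb E[w_i\partial_if(Z)]-\partial_{\theta_i}\mathbb Ef(Z)\big|.$$

**Theorem 4.2 (networks).**

1. If $\delta\le\delta_c$, there are weights with $\frac1d\sum_i\mathbb Ew_i^2\to\mathcal W(s_*)$ such that, for every fixed $L$ and $B$,
$$\sup_{f\in\mathcal N(L,B)}\mathrm{Bias}_w(f)\to0.$$
2. If $\delta>\delta_c$, there is $c>0$ with the following property. For every $K$ there are $L,B$ such that, for large $d$, all weights with $\frac1d\sum_i\mathbb Ew_i^2\le K$ have $\sup_{f\in\mathcal N(L,B)}\mathrm{Bias}_w(f)\ge c$.

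A bounded number of steps gives any fixed accuracy, for all orders and depths at once.

**Corollary 4.3 (explicit weights).** Let $\delta\le\delta_c$ and $\gamma>0$. There are weights $\hat w$ obtained by running $k$ steps of the form (3) on $Z+\beta G$, with $G$ an independent standard normal vector, and then applying a scalar function to each coordinate. The scalar functions and denoisers are smooth and compactly supported, and no safeguard is used. These functions, $k$ and $\beta$ do not depend on $d,D,L,B$. For large $d$:

- $(\frac1d\sum_i\mathbb E\hat w_i^2)^{1/2}\le\mathcal W(s_*)^{1/2}+\gamma$;
- $\mathrm{Bias}_{\hat w}(f)\le\gamma\|\nabla f(Z)\|_2+o(1)$, uniformly on each fixed $\mathcal F_D$ and $\mathcal N(L,B)$.

The noise $G$ enters only the weights. They are bounded, so the estimator's total variance is at most $C_\gamma\mathbb E|\nabla f(Z)|^2$, with no dimension factor.

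These results rest on the following description of how low-degree polynomials see one coordinate. For $f\in\mathcal F_n$, let $\check f_i$ be the unique polynomial with
$$\mathbb E\check f_i(x+N/\sqrt{s_k})=\mathbb Ef(x,Z_{-i})\qquad\text{for all real }x.$$

**Proposition 4.4.** Here the laws $p_\theta$ may be any nondegenerate laws on $\mathbb R$ with an exponential moment. Fix $k,r\ge1$, $0\le n\le\min(k,r)$, and a bivariate polynomial $\Phi$ for each $\theta$. There are $\rho_i$ with $\frac1d\sum_i\rho_i^2\to0$ such that, with $H=Z_i+N/\sqrt{s_k}$,
$$\big|\mathbb E[\Phi(Z_i,h_i^k)f(Z)]-\mathbb E[\Phi(Z_i,H)\check f_i(H)]\big|\le\rho_i\|f(Z)\|_2\qquad\text{for all }f\in\mathcal F_n.$$

The case $f=1$ is the usual state evolution. For general $f$, the polynomial $\check f_i$ encodes the values of $f$ between lattice points, which is what (1) requires.

## 5 Related Work

**Discrete gradient estimators.** Straight-through estimators (Bengio et al., 2013) have order one, and ReinMax (Liu et al., 2023) has order two. Wang and Bui (2026) study its variance reduction. He and Wu (2026) introduce the least-norm problem studied here and solve it for scalar laws. Relaxations such as those in Ibrahim et al. (2026) change the forward sample, while REBAR (Tucker et al., 2017) obtains unbiasedness through a score-function term.

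**Gaussian surrogates.** Shayer et al. (2018) replace sums of discrete variables by Gaussians. The weight $w_s$ is the implicit reparameterization weight of Figurnov et al. (2018) and Jankowiak and Obermeyer (2018). In our setting the smoothing level $s_*$ is determined by the model, and the forward pass is unchanged.

**Message passing and low-degree polynomials.** Iteration (3) is due to Ma and Ping (2017) and Rangan et al. (2019). The ratio $\delta_c$ is the known recovery threshold of Bayes message passing; see Krzakala et al. (2012). Dudeja et al. (2023) and Gorini et al. (2026) prove state evolution for structured matrices. Montanari and Wein (2022) show that constant-degree polynomials cannot outperform message passing in rank-one estimation, and Li (2026) and Fu et al. (2026) treat growing degree. Proposition 4.4 follows their principle. Gradient estimation additionally needs control of polynomials off the support of the prior, which Lemma B.2 provides.

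**Proof tools.** We adapt the tensor-network bounds of Mingo and Speicher (2012), the contraction criterion for Gaussianity of Nualart and Peccati (2005), and the polynomial regularity decomposition of De and Servedio (2014). The versions we need are proved below.

## 6 Discussion

**Limitations.** The dimension grows before the order or depth does, and we give no useful finite-$d$ rates. The results concern one independent stochastic layer, finitely many parameter values, and averages over coordinates. Later layers may be trained, but we do not prove that training preserves incoherence of $A$ or delocalization of the backward signals. ReLU activations and expanding first layers are not covered. We report no experiments.

**Conclusion.** Behind an incoherent bottleneck, finite-order pathwise gradients have a limit of finite cost exactly when message passing cannot decode the discrete variables. In that regime, one hard sample and one backward pass suffice asymptotically. The optimal cost is that of reparameterizing a single Gaussian-smoothed variable.

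# Appendix

Constants in $O(\cdot)$ may depend on all fixed data, but not on $d$ or on coordinate indices. We use two standard facts.

- **Hypercontractivity.** Consider polynomials of bounded degree in independent variables drawn from finitely many laws with all moments. For each $2\le q<\infty$, their $L^q$ and $L^2$ norms are equivalent, uniformly in the number of variables (Mossel et al., 2010).
- **Schur's inequality.** The entrywise product satisfies $\|X\circ Y\|\le\|X\|_{\rm op}\|Y\|$ in every Schatten norm (Horn and Johnson, 1991, §5.5).

## A Scalar Facts and Gaussian Matrices

**Lemma A.1.** For laws as in Proposition 4.4, let $\Psi=(Z-\eta_{r,s}(H))/v_r(s)$. Then
$$\mathbb E\Psi^2=1/v_r(s),\qquad\mathbb E[\Psi N]=0,\qquad\mathbb E[\Psi\phi(H)]=\mathbb E\phi'(H)\quad(\deg\phi\le r).\tag{5}$$
If $s_*<\infty$, then $\sup_{k,r}s_k=s_*$.

*Proof.* Call $\phi$ admissible if $\deg\phi\le r$ and $\mathbb E\phi'(H)=0$. The residual $Z-\eta$ is orthogonal to admissible polynomials. It is also orthogonal to $N$, by Gaussian integration by parts. Thus $\mathbb E[(Z-\eta)H]=\mathbb E[(Z-\eta)Z]=v_r$. Writing $\phi$ as $(\mathbb E\phi')h$ plus an admissible polynomial gives (5).

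Averaging a denoiser over extra Gaussian noise preserves admissibility, so $v_r$ is nonincreasing in $s$. Let $v_\infty=\inf_rv_r$. A polynomial with $a=\mathbb E\phi'\ne1$ has the form $ah+(1-a)\eta$ with $\mathbb E\eta'=0$. Its squared error is $a^2/s+(1-a)^2\mathbb E(Z-\eta)^2$. These polynomials are dense in $L^2$, because $H$ has an exponential moment. Minimizing gives $\mathrm{mmse}=v_\infty/(1+sv_\infty)$.

The nondecreasing maps $\tau_r=\mathsf s\circ v_r$ therefore increase to a map $\tau_\infty$ that is continuous on $(0,\infty)$. It satisfies $\tau_\infty(s_*)=s_*$, and $\tau_\infty(s)>s$ exactly when $\kappa(s)<\delta$. Hence $\bar s:=\sup_{k,r}s_k\le s_*$. Since $s_k$ is nondecreasing in $r$, we have $\bar s\ge\tau_\infty(s)$ for every $0<s<\bar s$. So $\bar s\ge\tau_\infty(\bar s)$, which forces $\bar s=s_*$. ∎

**Lemma A.2.** $\mathcal W$ is finite, nondecreasing and left continuous. Moreover $\mathcal W_n(s):=\sum_\theta\pi_\theta\mathbb Ew_{n,s}(H)^2$ increases to $\mathcal W(s)$.

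*Proof.* The flux is constant on $[z,z+1)$. Cauchy–Schwarz bounds each integral in $\mathcal W$ by
$$\sum_z\frac{J(z)^2}{p(z)}\int_0^1\!\!\int\frac{\varphi_s(h-u)^2}{\varphi_s(h)}\,dh\,du\le e^s\sum_z\frac{J(z)^2}{p(z)}.$$
Adding noise replaces $w_s$ by a conditional expectation, which gives monotonicity. Density of polynomials gives $\mathcal W_n\uparrow\mathcal W$. Each $\mathcal W_n$ is continuous, so $\mathcal W$ is lower semicontinuous, and hence left continuous. ∎

**Lemma A.3.** Gaussian matrices with $m/d\to\delta$ satisfy Assumption 2 almost surely.

*Proof.* Scale the columns so that $a_j\sim N(0,I/m)$. Let $\Omega=(AVA^\top)^{-1}$, and let $\Omega_j$ be the same matrix with column $j$ omitted. Since $\delta<1$, all these matrices have bounded norm outside an event of exponentially small probability. Sherman–Morrison gives
$$(Q_V)_{ij}=\frac{a_i^\top\Omega_ja_j}{1+v_{\theta_j}a_j^\top\Omega_ja_j}.$$
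By Gaussian concentration in $a_j$, the off-diagonal entries tend to zero and $a_j^\top\Omega_ja_j=\operatorname{tr}\Omega/m+o(1)$, uniformly and almost surely. The identity $\operatorname{tr}(VQ_V)=m$ forces $\operatorname{tr}\Omega/m\to\mathsf s(v)$. Finally, $Q_V$ is locally Lipschitz in $v$, uniformly in $d$, so it suffices to treat rational $v$. ∎

## B Proof of Proposition 4.4

We run (3) in a formal polynomial ring, where each step gains one order of exactness. We then show that the formal and actual iterations are close.

Let $\epsilon\to0$ bound the errors in Assumption 2 for $V=I$ and for the finitely many $V_k$ in use. Put
$$M_k=(I+s_{k+1}V_k)Q_{V_k}V_k-s_{k+1}V_k.$$
The identities $Q_VVA^\top=A^\top$ and $Q_VVQ_V=Q_V$ give
$$M_kt=t\ \ (t\in R),\quad\|M_k\|_{\rm op}=O(1),\quad(M_k)_{ij}=O(\epsilon),\quad(M_kV_k^{-1}M_k^\top)_{ij}=s_{k+1}\mathbf 1_{i=j}+O(\epsilon).\tag{6}$$
Write $\Psi_k(z,h)=(z-\eta_k(h))/v_r(s_k)$. Before the safeguard, (3) reads
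$$s_{k+1}(h^{k+1}-Z)=M_k\Psi_k(Z,h^k).\tag{7}$$

### B.1 The formal iteration

Let $q_{j,0}=1,q_{j,1},\dots$ be the orthonormal polynomials of $Z_j$, up to a large fixed degree or until the support is exhausted. Introduce variables $\zeta_{j,a}$ for $a\ge1$, and set $\zeta_{j,0}=1$. We call $j$ the *site* of $\zeta_{j,a}$. Declare monomials orthogonal, with $\|\zeta^\alpha\|^2=\alpha!$. Multiplication is bounded on polynomials of bounded degree.

Let $\Pi$ delete monomials with a repeated site. Let $\mathsf I(F)$ be $\Pi F$ evaluated at $\zeta_{j,a}=q_{j,a}(Z_j)$, so that $\|\mathsf I(F)\|_2=\|\Pi F\|$.

Let $\hat F(t)$ be the power series obtained from $F$ by substituting
$$\zeta_{j,a}\mapsto\hat q_{j,a}(t_j):=\mathbb E[q_{j,a}(Z_j)e^{t_jZ_j}]/\mathbb Ee^{t_jZ_j}.$$
For $a\ge1$ these series vanish at zero, and $\hat q_{j,1}(t)=\mathrm{sd}(Z_j)\,t+O(t^2)$. Comparing coefficients in $e^{t\cdot z}$ shows that, for every polynomial $f$,
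$$\mathbb E[\mathsf I(F)f(Z)]=\mathbb E[\widehat{\Pi F}(\partial)f(Z)].\tag{8}$$

Given $\Phi$ and $s>0$, expand $\Phi(Z_j,H)=\sum c_{ab}\,q_{j,a}(Z_j)\mathrm{He}_b(N)$, where $\mathrm{He}_b$ are the monic Hermite polynomials. Define
$$\Phi_j^\sharp(x)=\sum c_{ab}\,\zeta_{j,a}\Big(\frac x{\sqrt s}\Big)^b,\qquad\tilde\Phi_j(t)=\sum c_{ab}\,\hat q_{j,a}(t)\Big(\frac t{\sqrt s}\Big)^b=\frac{\mathbb E[\Phi(Z_j,H)e^{tH}]}{\mathbb Ee^{tH}}.\tag{9}$$
The formal iteration is
$$x^0=0,\qquad\psi_j^k=(\Psi_k)_j^\sharp(x_j^k),\qquad x^{k+1}=M_k\psi^k,$$
with $s=s_k$ at step $k$, and $\psi_j^0=\zeta_{j,1}/\mathrm{sd}(Z_j)$. By (5), $\Psi_k$ has $c_{00}=c_{01}=0$. Hence every term of $\psi_j^k$ that contains $x_j^k$ has at least two nonconstant factors.

Write $u\equiv_nu'$ if the restriction of the series $u-u'$ to $t\in R$ has no terms of degree at most $n$. In that case $u(\partial)f=u'(\partial)f$ for all $f\in\mathcal F_n$.

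**Lemma B.1.** $\hat x_j^k\equiv_{\min(k,r)}t_j$.

*Proof.* The case $k=0$ is immediate, and $\hat\psi_j^0\equiv_1t_j$. Suppose the claim holds for some $k\ge1$. Replacing $\hat x_j^k$ by $t_j$ in $\hat\psi_j^k$ changes it by $\hat x_j^k-t_j$ times a series without constant term. The result is $\tilde\Psi_j(t_j)$, which equals $t_j+O(t_j^{r+1})$ by (5) and (9). So $\hat\psi_j^k\equiv_{\min(k+1,r)}t_j$. Now apply $M_k$, which fixes $R$. ∎

### B.2 Control off the lattice

Write $T_l(f)=\mathbb E\nabla^lf(Z)\in R^{\otimes l}$. Unmarked tensor norms are Frobenius norms.

**Lemma B.2.** For large $d$ and all $f\in\mathcal F_n$, we have $\|f\|_2\asymp\sum_{l\le n}\|T_l(f)\|$. For every $F$ of bounded degree, $|\mathbb E[\hat F(\partial)f]|=O(\|F\|\,\|f\|_2)$.

*Proof.* Let $F$ be homogeneous of degree $b$. Expanding the series $\hat q$ writes $\mathbb E[\hat F(\partial)f]$ as $O(1)$ sums. Each sum pairs coefficients of $F$ at sites $j_1,\dots,j_b$, up to bounded factors, with an entry of some $T_l$ in which each $j_c$ is repeated a prescribed positive number of times. Cauchy–Schwarz gives
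$$|\mathbb E[\hat F(\partial)f]|\le C\|F\|\sum_{l\ge b}\|T_l\|.\tag{10}$$
Summing over homogeneous parts, with $F=\Pi F$ chosen so that $\mathsf I(F)=f(Z)$, yields $\|f\|_2\le C\sum_l\|T_l\|$.

For the converse, let $T_b^\circ$ be the part of $T_b$ with distinct indices. Take
$$F=\sum T_b^\circ(j_1,\dots,j_b)\prod_c\zeta_{j_c,1}/\mathrm{sd}(Z_{j_c}).$$
The terms with $l=b$ contribute exactly $\|T_b^\circ\|^2$. So (8) and the argument for (10) give
$$\|T_b^\circ\|\le C\Big(\|f\|_2+\sum_{l>b}\|T_l\|\Big).$$
A vector in $R$ has at most a fraction $\delta+n\epsilon$ of its squared norm on any $n$ coordinates, since this number bounds the norm of the corresponding principal submatrix of $P$. Every fiber of $T_b$ lies in $R$. Requiring each index in turn to avoid the previous ones therefore gives $\|T_b^\circ\|^2\ge(1-\delta-n\epsilon)^b\|T_b\|^2$. Downward induction on $b$ gives $\|T_b\|\le C\|f\|_2$, and (10) then gives the last claim. ∎

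### B.3 The formal iterates are diffuse

For a tensor $T$ with at least two legs (index slots), let $\|T\|_\flat$ be the largest operator norm among its flattenings into a matrix with a nonempty set of legs on each side. For one leg, use the maximum norm. Fixing one index of $T$ leaves a slice of norm at most $\|T\|_\flat$.

If $S$ and $T$ each have at least two legs and are joined along one leg, the result has $\flat$-norm at most $\|S\|_\flat\|T\|_\flat$. Indeed, in any flattening one of the two tensors has an input leg and the other has an output leg. The flattening is then a product of a flattening of $S$ and one of $T$, each tensored with an identity.

A tensor with legs indexed by pairs $(j,a)$ defines a polynomial $T[\zeta]$. The inner product $\langle S[\zeta],T[\zeta]\rangle$ is the sum of the contractions of $S$ with $T$ over all bijections of their legs. Call $x$ *diffuse* if it is a sum of $O(1)$ terms $T[\zeta]$ of bounded positive degree with $\|T\|=O(1)$ and $\|T\|_\flat=O(\epsilon)$. We need two consequences.

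*Wick's rule.* If each $y_c$ and $y_c'$ is diffuse or a single variable, then
$$\Big\langle\prod_cy_c,\prod_cy_c'\Big\rangle=\sum_{\text{bijections }\nu}\prod_c\langle y_c,y'_{\nu(c)}\rangle+O(\epsilon).\tag{11}$$
Leg bijections that match whole tensors give the main term. In any other bijection, some tensor shares a nonempty proper subset of its legs with another. Contracting this pair first gives norm $O(\epsilon)$, and Cauchy–Schwarz bounds the remaining contractions.

*Few collisions.* For diffuse $x$,
$$\|(1-\Pi)(\zeta_{j,a}x^b)\|=O(\epsilon+\|x-\Pi x\|).\tag{12}$$
To see this, replace $x$ by $\Pi x$, whose tensors still have slices of norm $O(\epsilon)$. A repeated site now involves two different tensors $S,T$. Its contribution has squared norm $O(\sum_j\|S_j\|^2\|T_j\|^2)=O(\epsilon^2)$, where $S_j,T_j$ are the slices at site $j$.

**Lemma B.3.** For $k\ge1$, every $x_j^k$ is diffuse, and the numbers
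$$\omega_j^k=\epsilon+\|x_j^k-\Pi x_j^k\|+\big|\|x_j^k\|^2-s_k\big|$$
tend to zero in mean square over $j$.

*Proof.* Call a vector of polynomials *tame* if it is a sum of $O(1)$ vectors $(T(j,\cdot)[\zeta])_j$ of bounded positive degree with $\|T\|_\flat=O(1)$. The vectors $(\zeta_{j,a})_j$ with $a\ge1$ are tame. By the joining bound, tameness is preserved by bounded matrices. It is also preserved by coordinatewise products, which join the two root legs to $\sum_je_j^{\otimes3}$. So every $x^k$ is tame.

For tame $F,F'$, joining the roots through $\mathrm{diag}(u)$ shows that
$$\textstyle\sum_ju_jF_jF_j'\ \text{ is given by tensors of $\flat$-norm }O(\|u\|_\infty)\text{ and norm }O(|u|).\tag{13}$$
Each $\psi_j^k$ is a linear form in $\zeta_{j,\cdot}$ plus a part $\psi_j'$ made of such products. Taking $u$ to be a row of $M_k$ proves diffuseness. The mean-square bound on $\|x_j^k-\Pi x_j^k\|$ follows by induction from (12) and $\|M_k\|_{\rm op}=O(1)$.

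Write the Gram matrix of $x^k$ as $M_{k-1}V_{k-1}^{-1}M_{k-1}^\top+\mathcal E^k$, so that $\mathcal E^1=0$. Let $\Xi$ be the Gram matrix of $\psi^k$. Since $\langle x_j^k,\zeta_{l,a}\rangle=O(\epsilon)$, equations (5), (6) and (11) give
$$|(\Xi-V_k^{-1})_{jl}|\le C(\epsilon+|\mathcal E_{jl}^k|).\tag{14}$$

We also have $\sum_l|\Xi_{jl}|=O(1)$. The linear parts contribute only to the diagonal. For the rest, choose signs $u_l$ with $\sum_l|\langle\psi_j',\psi_l'\rangle|=\langle\psi_j',\sum_lu_l\psi_l'\rangle$. The first argument consists of product tensors of bounded norm. The second has bounded $\flat$-norm by (13). So the pairing is bounded.

Let $X$ be the left side of (14). Then $X^2\le2C\epsilon X+C^2|\mathcal E_{jl}^k|^2$, and summing gives
$$\|\Xi-V_k^{-1}\|^2=O(d\epsilon+\|\mathcal E^k\|^2).$$
Since $\mathcal E^{k+1}=M_k(\Xi-V_k^{-1})M_k^\top$, induction yields $\|\mathcal E^k\|^2=O(d\epsilon)$. Together with (6), this controls $\|x_j^k\|^2-s_k$. ∎

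### B.4 Return to random variables

**Lemma B.4.** Fix $s>0$. Let $x$ be diffuse, and put $\omega=\epsilon+\|x-\Pi x\|+|\|x\|^2-s|$. Then
$$\big\|\Phi\big(Z_j,Z_j+\mathsf I(x)/s\big)-\mathsf I(\Phi_j^\sharp(x))\big\|_2=O(\omega).$$

*Proof.* Expand $\mathsf I(x)\mathsf I(x^b)$ according to which legs of the two factors share a site. At a shared site, $q_{l,a}q_{l,a'}$ equals $\mathbf 1_{a=a'}$ plus a centered function.

A term that retains a centered function is a multilinear form in centered variables at distinct sites. By the slice bound used for (12), its coefficients have squared norm $O(\epsilon^2)$, so its $L^2$ norm is $O(\epsilon)$.

The remaining terms sum to $\mathsf I(\Pi x\star\Pi(x^b))$, where $\star$ sums the contractions over all partial matchings of legs. This bilinear map is bounded, so both inner projections can be removed at cost $O(\omega)$.

In $x\star x^b$, the empty matching gives $x^{b+1}$. Matchings of one whole tensor with one whole tensor give $b\|x\|^2x^{b-1}$. All other matchings give $O(\epsilon)$, as in (11). Hence, in $L^2$,
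$$\mathsf I(x)\mathsf I(x^b)=\mathsf I(x^{b+1})+bs\,\mathsf I(x^{b-1})+O(\omega).$$
This is the Hermite recursion. With hypercontractivity it gives $\mathsf I(x^b)=s^{b/2}\mathrm{He}_b(\mathsf I(x)/\sqrt s)+O(\omega)$.

Deleting the monomials that involve site $j$ changes $x^b$ by $O(\epsilon)$. So $q_{j,a}(Z_j)\mathsf I(x^b)=\mathsf I(\zeta_{j,a}x^b)+O(\epsilon)$. Sum over $a$ and $b$. ∎

*Proof of Proposition 4.4.* We first show by induction that $e_j^k=\|s_k(h_j^k-Z_j)-\mathsf I(x_j^k)\|_2$ tends to zero in mean square over $j$. The safeguard keeps $\|h_j^k\|_2$ bounded. Hypercontractivity and Lemma B.4 therefore give
$$\|\Phi(Z_j,h_j^k)-\mathsf I(\Phi_j^\sharp(x_j^k))\|_2=O(e_j^k+\omega_j^k).\tag{15}$$
Taking $\Phi=\Psi_k$ and applying (7) proves the claim at step $k+1$, before the safeguard. At the first step this error is zero. The safeguard acts only where the error plus $\omega_j^{k+1}$ exceeds a positive constant. That happens at $o(d)$ indices, and the error left at each is $O(1)$. The claim follows.

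Now put $F=\Phi_i^\sharp(x_i^k)$. By (15), (8), (12) and Lemma B.2,
$$\mathbb E[\Phi(Z_i,h_i^k)f]=\mathbb E[\hat F(\partial)f]+O(e_i^k+\omega_i^k)\|f\|_2.$$
Lemma B.1 gives $\hat F\equiv_n\tilde\Phi_i(t_i)$. By the definition of $\check f_i$ and by (9), the main term equals
$$\mathbb E[\tilde\Phi_i(\partial)\check f_i(H)]=\mathbb E[\Phi(Z_i,H)\check f_i(H)].\qquad∎$$

## C Proof of Theorem 4.1

### C.1 Existence and the upper bound

Take $n=D-1$, $k=r=D$ and $\Phi(z,h)=w_{n,s_k}(h)$. For $f\in\mathcal F_n$,
$$\mathbb E[w_{n,s_k}(H)\check f_i(H)]=\int\check f_i\,(J*\varphi_{s_k})=\Lambda_i(f).$$
By Proposition 4.4, the weight (4) violates (2) by a functional of norm at most $\rho_i$. Subtracting the Riesz representer of that functional gives an exact weight.

Proposition 4.4 with $f=1$ and $\Phi=w_{n,s_k}^2$ shows that the mean second moment tends to $\mathcal W_n(s_k)$. If $\delta\le\delta_c$, Lemmas A.1 and A.2 bound this by $\mathcal W(s_*)$.

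### C.2 Dithering

Let $Z^\beta=Z+\beta G$, and let $\kappa^\beta$ be the function $\kappa$ for these smoothed laws. Adding further noise of precision $s$ gives total precision $\tilde s=s/(1+\beta^2s)$.

For any law, $1-s\,\mathrm{mmse}(s)=\mathbb E(\mathbb E[N|H])^2$. Conditioning $N$ on the total noise therefore gives
$$1-\kappa^\beta(s)=(1-\beta^2\tilde s)(1-\kappa(\tilde s)).$$
Run (3) for the smoothed laws. By Lemma A.1, the supremum of $\tilde s_k$ over $k,r$ is the least root $\tilde s_\beta\in(0,\beta^{-2})$ of
$$(1-\beta^2\tilde s)(1-\kappa(\tilde s))=1-\delta.$$
There are two cases.

- If $\delta\le\delta_c$, then $\liminf_{\beta\to0}\tilde s_\beta\ge s_*$, because $\sup_{s\le s'}\kappa(s)<\delta$ for each $s'<s_*$.
- If $\delta>\delta_c$, then $\beta^2\tilde s_\beta\ge(\delta-\delta_c)/(1-\delta_c)>0$.

For a function $u$, write $\bar u(z)=\mathbb Eu(z+\beta G)$. This operation preserves each $\mathcal F_n$.

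### C.3 The matching lower bound

Let $\delta\le\delta_c$. Using the smoothed iteration, put $u_i=w_{n,\tilde s_k}(h_i^k)$. It lies in $\mathcal F_{n'}$ for some fixed $n'\ge n$. If $w_i$ is exact of order $D>n'$, then
$$\mathbb E[w_i(Z)u_i(Z^\beta)]=\Lambda_i(\bar u_i)=\mathbb E[w_{n',1/\beta^2}(Z_i^\beta)\,u_i(Z^\beta)].$$
Apply Proposition 4.4 to the smoothed laws with $f=1$. The average over $i$ of the last expression tends to
$$\sum_\theta\pi_\theta\int w_{n,\tilde s_k}\,(J_\theta*\varphi_{\tilde s_k})=\mathcal W_n(\tilde s_k).$$
The average of $\mathbb Eu_i(Z^\beta)^2$ has the same limit. Therefore
$$\frac1d\sum_i\|w_i(Z)-u_i(Z^\beta)\|_2^2=\frac1d\sum_i\mathbb Ew_i^2-\mathcal W_n(\tilde s_k)+o(1),\tag{16}$$
where the $o(1)$ term does not depend on $w$. The left side is nonnegative. By §C.2 and Lemma A.2, choosing $\beta$, then $k,r$, then $n$, makes $\mathcal W_n(\tilde s_k)$ exceed any number below $\mathcal W(s_*)$. This proves part 1.

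### C.4 Divergence above the threshold

Let $\delta>\delta_c$. For each $\theta$, choose an integer $z_\theta$ with $\ell_\theta(z_\theta)p_\theta(z_\theta)\ge c_0>0$. Let $\chi$ be the indicator of $[z_\theta-\frac12,z_\theta+\frac12)$.

For small $\beta$, choose $k,r$ with $\tilde s_k\ge\tilde s_\beta/2$, and let $H=Z_i^\beta+N/\sqrt{s_k}$. Gaussian tail bounds put both $\chi(H)$ and $\chi(Z_i^\beta)$ within $\beta^2$ of $\chi(Z_i)$ in $L^2$. Approximate them within $\beta^2$ by polynomials $\phi(H)$ and $\phi_0(Z_i^\beta)$.

Set $u_i=\phi(h_i^k)$. Proposition 4.4, with $f=1$ and $\Phi=(\phi(h)-\phi_0(z))^2$, shows that
$$e_i:=\|u_i(Z^\beta)-\chi(Z_i)\|_2$$
is at most $C\beta^2$ in root mean square, and also for all but $o(d)$ indices. Here $C$ does not depend on $\beta$.

Gaussian integration by parts gives $\nabla\bar u_i(z)=\beta^{-1}\mathbb E[G\,(u_i(z+\beta G)-\chi(z_i))]$. By Bessel's inequality and the score identity,
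$$\|\nabla\bar u_i(Z)\|_2\le e_i/\beta,\qquad\partial_{\theta_i}\mathbb E\bar u_i(Z)\ge c_0-Ce_i.\tag{17}$$
Once $D\ge\deg u_i$, exactness forces $\|\mathbf w_i\|_2\ge c'/\beta$ for all but $o(d)$ indices, with $c'>0$ independent of $\beta$. Let $\beta\to0$. ∎

### C.5 Smooth cutoffs

For later use, multiply the denoisers and the final polynomial by a smooth cutoff at scale $U$, and omit the safeguard. We claim that the resulting change in the output has root mean square with $\limsup_d$ tending to zero as $U\to\infty$.

The new Lipschitz constants grow polynomially in $U$. The cutoff errors on the original iterates decay faster than any power of $U$, because those iterates have bounded moments of every order. The safeguard changes them by $o(1)$ in mean square. Induction over the $k$ steps proves the claim.

## D Proofs for Networks

Write $\Delta_iy=y(Z+\xi e_i)-y(Z)$, with $\xi$ an independent uniform variable on $[0,1]$. Define
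$$\Gamma(y)=\sum_i|\Delta_iy|^2,\qquad\|y\|_*^2=\mathbb E[|y(Z)|^2+\Gamma(y)],\qquad\mathrm{dist}_n(y)=\inf_{u\in\mathcal F_n}\|y-u\|_*.$$
Since $\Lambda_i(y)=\mathbb E[(J/p)(Z_i)\,y(Z+\xi e_i)]$, we have
$$|\Lambda_i(y)|\le C\|y\|_*.\tag{18}$$
For $u\in\mathcal F_n$, the tensors $T_l(\partial_i^cu)$ are slices of $T_{l+c}(u)$. Taylor's formula and Lemma B.2 thus give $\|u\|_*\le C\|u\|_2$. If $\|u\|_2=O(1)$, hypercontractivity and Minkowski's inequality bound all moments of $\Gamma(u)$.

Call $\sigma:\mathbb R^2\to\mathbb R$ *regular* if $\sigma(0)$ and the first two derivatives of $\sigma$ are bounded by a fixed constant. For $\mathbb R^2$-valued $y$ and $u$,
$$\|\sigma(y)-\sigma(u)\|_*^2\le C\|y-u\|_*^2+C\|\Gamma(y)\|_2\,\|y-u\|_*.\tag{19}$$
Indeed, write $\Delta_i\sigma(y)$ as $\Delta_iy$ times an averaged gradient of $\sigma$. The averaged gradients for $y$ and $u$ differ by at most $C\min\{1,|y-u|+\Gamma(y-u)^{1/2}\}$. Cauchy–Schwarz gives (19).

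### D.1 Smooth functions of polynomials

Polynomials of $Z$ can have tails too heavy for direct polynomial approximation. We avoid this by decomposing them into light-tailed pieces that still depend only on $AZ$.

**Lemma D.1.** For every $n,K$ and $\gamma>0$, there is $n'$ such that the following holds for large $d$. If $\sigma$ is regular and $u_1,u_2\in\mathcal F_n$ have $L^2$ norm at most $K$, then $\mathrm{dist}_{n'}(\sigma(u_1,u_2))\le\gamma$.

*Proof.* Otherwise there is a sequence of counterexamples with $n',d\to\infty$. Take all limits along a nonprincipal ultrafilter. Call a bounded sequence $g\in\mathcal F_n$ *light* if its limiting law has an exponential moment, and $\max_i|\Delta_ig|\le C$ with probability tending to one. Bounded affine functions are light.

*Step 1: tensors with small flattenings give light polynomials.* For symmetric $S\in R^{\otimes l}$, let $u_S=\mu(\partial)^{-1}S[z]/l!$, where $\mu(t)=\mathbb Ee^{t\cdot Z}$. Then $u_S\in\mathcal F_l$, $T_l(u_S)=S$, and its other tensors vanish. It arises from $S[z]/l!$ by replacing each positive power of $z_j$ with a centered polynomial in $z_j$.

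Suppose $l\ge2$, $\|S\|=O(1)$ and $\|S\|_\flat\to0$. Then $u_S(Z)=\mathsf I(x)$ with $x=\Pi x$. The tensors of $x$ come from $S$ by merging legs, applying bounded sitewise factors, and restricting to distinct sites. Merging legs takes submatrices of flattenings. The restriction increases the $\flat$-norm by at most a constant factor, since $\mathbf 1_{j=j'}=\mathbb E\,\varepsilon_j\varepsilon_{j'}$ for random signs.

So $x$ is diffuse, after enlarging $\epsilon$. As $\mathbb E\,\mathsf I(x^b)=0$ for $b\ge1$, Lemma B.4 shows that $u_S$ has a Gaussian limit, possibly zero. Also $\max_i\|\Delta_iu_S\|_2=O(\|S\|_\flat)$, so $\sum_i\mathbb E(\Delta_iu_S)^4\to0$ by hypercontractivity. Hence $u_S$ is light.

*Step 2: light polynomials generate.* We claim that every bounded sequence $u\in\mathcal F_n$ is approximated arbitrarily well, within $\mathcal F_n$, by fixed polynomials in finitely many light sequences. Use induction on $n$, the case $n\le1$ being clear.

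Work in the Hilbert ultraproduct of the symmetric tensors in $R^{\otimes n}$. Project $T_n(u)$ onto the closed span of symmetrized products of two lower-order symmetric tensors. The remainder $S$ is orthogonal to all such products, so $\|S\|_\flat\to0$.

The top tensor of $u_{S'}u_{S''}$ is a fixed multiple of the symmetrized product of $S'$ and $S''$. Thus, up to an arbitrarily small error, $u$ is the sum of $u_S$, finitely many such products, and a bounded sequence in $\mathcal F_{n-1}$. The induction hypothesis and hypercontractivity prove the claim.

*Step 3: approximation.* By Step 2 and (19), it suffices to approximate $\phi_d(g)$. Here $g$ is a fixed finite tuple of light sequences, and $\phi_d$ is a regular function composed with a fixed polynomial map. By Arzelà–Ascoli, $\phi_d$ converges in the norm $\sup_xe^{-c|x|}(|\phi|+|\nabla\phi|)$, for any $c>0$.

Polynomials are dense in the closure of $C_c^\infty$ under this norm. Indeed, a continuous functional on that space is a distribution whose Fourier transform is analytic in a strip, so it vanishes if it annihilates polynomials.

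Choose a fixed polynomial within $\gamma'$ of the limit, and let $e$ be its difference from $\phi_d$. The variable $e(g)^2+\Gamma(e(g))$ is uniformly integrable. With probability tending to one, it is at most $C\gamma'^2e^{2c|g|}(1+\Gamma(g))$. For small $c$, its limiting expectation is therefore $O(\gamma'^2)$. Taking $\gamma'$ small gives an approximation of fixed degree, a contradiction. ∎

### D.2 Network gradients are approximable

Call a sequence of vectors $a$, each with $O(d)$ coordinates, *approximable* if
$$\lim_{n\to\infty}\limsup_{d\to\infty}\frac1d\sum_j\mathrm{dist}_n(a_j)^2=0.$$
Sums and matrices of bounded norm preserve this property.

Regular coordinatewise maps also preserve it, provided their arguments $y$ satisfy
$$\frac1d\sum_j\mathbb E[|y_j|^4+\Gamma(y_j)^2]=O(1).\tag{20}$$
To check this, replace $y_j$ by its $\|\cdot\|_*$-projection onto $\mathcal F_n$, and use (19). Indices with $\|y_j\|_*>K$ contribute $O(K^{-2})$, and Lemma D.1 handles the rest.

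**Lemma D.2.** For any sequence $f\in\mathcal N(L,B)$, the vector $\sqrt d\,\nabla f$ is approximable.

*Proof.* For any $z$ and any real $\xi$, let $\Delta a$ be the matrix with columns $a(z+\xi e_i)-a(z)$. Taylor's formula and Schur's inequality give
$$\|\Delta\sigma(y)\|_{\rm op}\le B\big(\|\Delta y\|_{\rm op}+\|\Delta y\|_{\rm op}^2\big),\tag{21}$$
and the same bound holds for $\sigma'$. So all forward difference matrices have norm bounded by a fixed polynomial in $|\xi|$. In particular, $\Gamma(y_j^l)\le C$ pointwise.

Next, $\operatorname{Var}y_j^l=O(1)$ by the Efron–Stein inequality. By symmetry, we may restrict there to resamplings with $|Z_i'|\ge|Z_i|$. A jump of size $\xi$ then has conditional probability at most $Ce^{-c|\xi|}$, and we sum over $\xi\in\mathbb Z$.

Absorb constants into the activations, so that all forward vectors are centered. The activations are then regular. For the forward pass, the preceding argument for coordinatewise maps needs only the uniform bounds on $\|y_j^l\|_*$ and $\Gamma(y_j^l)$ just proved. Starting from the affine vector $a^0$, every $y^l$ is therefore approximable.

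The backward pass is
$$b^L=\mathbf 1,\qquad c^l=\sigma'(y^l)\circ b^l,\qquad b^{l'}=\sum_{l>l'}(W^{l,l'})^\top c^l,\qquad\sqrt d\,\nabla f=Pb^0.$$
Its differences satisfy
$$\Delta c=\mathrm{diag}(b)\,\Delta\sigma'(y)+\mathrm{diag}(\sigma'(y))\,\Delta b+\Delta\sigma'(y)\circ\Delta b.$$
By (21), Schur's inequality and downward induction, the Schatten-4 norms obey $\|\Delta b^l\|_{S_4}^4\le C\sum_{l'\ge1}\sum_j(b_j^{l'})^4$. Since $\sum_j\Gamma(b_j^l)^2\le\|\Delta b^l\|_{S_4}^4$, each $b^l$ with $l\ge1$ satisfies (20).

Suppose $b^l$ is approximable. Let $t_U$ be a smooth, bounded, 1-Lipschitz truncation equal to the identity on $[-U,U]$. Then $(y,b)\mapsto\sigma'(y)t_U(b)$ is regular. The bounds on $y^l$ and $b^l$ show, as before, that $\sigma'(y^l)\circ t_U(b^l)$ is approximable.

The error $b-t_U(b)$ and all its differences vanish unless $|b|+\Gamma(b)^{1/2}>U$. By (20) and $\Gamma(y_j^l)\le C$, truncation changes $c^l$ by $O(U^{-2})$ in mean squared $\|\cdot\|_*$-norm. So $c^l$ is approximable, and downward induction finishes the proof. ∎

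### D.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2, part 1.* By Theorem 4.1, we can choose $D_d\to\infty$ so slowly that $\mathcal C_{D_d}\to\mathcal W(s_*)$. Take the least-norm weights of order $D_d$. By (1), (2), (18) and Cauchy–Schwarz,
$$\mathrm{Bias}_w(f)\le C\Big(\frac1d\sum_i\mathrm{dist}_{D_d-1}(\sqrt d\,\partial_if)^2\Big)^{1/2}.$$
By Lemma D.2, this tends to zero along every sequence in $\mathcal N(L,B)$, and hence uniformly. ∎

*Proof of Theorem 4.2, part 2.* Take the functions $u_i$ of §C.4, with the cutoffs of §C.5. Then (17) still holds, and $e_i\le C\beta^2$ in root mean square. For independent random signs $\varepsilon_i$, and $G$ independent of the weights, set
$$f(z)=\frac1{\sqrt d}\sum_i\varepsilon_i\,u_i(z+\beta G).$$
Since $Q_V=Q_VP$, every realization is a network of fixed depth with bounded matrices and bounded activation derivatives. The vector $G$ only shifts its biases. Testing the $i$th error against $\varepsilon_i$ and using (17) gives
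$$\mathbb E_{\varepsilon,G}\,\mathrm{Bias}_w(f)\ge\frac1d\sum_i\big(\partial_{\theta_i}\mathbb E\bar u_i-\mathbb E[w_i\partial_i\bar u_i]\big)\ge c_0-C\beta^2-C\sqrt K\beta.$$
Choose $\beta$ so that this is at least $3c_0/4$.

Every realization has bias at most a constant, by (21) and the identity $\partial_{\theta_i}\mathbb Ef=\mathbb E[(J/p)(Z_i)(f(Z+e_i)-f(Z))]$. Khintchine's inequality bounds the expected fourth moments of the backward signals. By Markov's inequality, for large $B$ the realizations outside $\mathcal N(L,B)$ contribute at most $c_0/4$ to the expectation. So the supremum over $\mathcal N(L,B)$ is at least $c_0/2$. ∎

*Proof of Corollary 4.3.* Apply (16) to the weights $w$ from part 1 of Theorem 4.2. Choose $\beta,k,r,n$ so that the limit of its right side is below $\gamma^2/4$. Let $\hat w_i$ be $u_i(Z^\beta)$ with the cutoffs of §C.5, chosen so that $\frac1d\sum_i\|\hat w_i-w_i\|_2^2\le\gamma^2$ for large $d$.

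The triangle inequality gives the second-moment bound. Cauchy–Schwarz gives
$$\mathrm{Bias}_{\hat w}(f)\le\mathrm{Bias}_w(f)+\gamma\|\nabla f(Z)\|_2.$$
The first term on the right is eventually zero on $\mathcal F_D$, and tends to zero uniformly on $\mathcal N(L,B)$. ∎
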